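# Beyond Universal Sets: Polynomial Attention in Time $n\cdot d^{p/4+O(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Q,K,V$ be $n\times d$ matrices, and let $A$ be obtained by applying $f(x)=|x|^p$ to the entries of $QK^T$ and normalizing the rows. Kannan, Bhattacharyya, Kacham and Woodruff showed that all large entries of $A$ lie in a "universal set" of about $d^{p/2}$ keys, so that they can be found in about $d^{p/2+1}$ time per query. We show that the size of the universal set does not determine the running time. With no assumption on the data, we approximate the large entries, the normalization terms and the whole output $AV$ in time $\tilde O(n\,d^{(\sqrt\omega-1)^2p+2}/\varepsilon^2)$, where $\omega$ is the matrix multiplication exponent. With the recent bound $\omega\le 9/4$ this is $\tilde O(n\,d^{p/4+2}/\varepsilon^2)$. The result allows a causal mask and any even monotone $f$ that grows no faster than $|x|^p$. For long unmasked contexts the coefficient of $p$ drops below $1/5$, and for $p\le4$ the time is almost linear in the input size. We also prove that selecting keys through a small index cannot beat $d^{p/2}$, that improving the coefficient $1/4$ would give a faster algorithm for the light bulb problem, and that under SETH this coefficient cannot be arbitrarily small.

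## 1 Introduction

The direct algorithm for an attention layer takes time quadratic in the context length $n$. For softmax attention on unrestricted inputs this is unavoidable under the Strong Exponential Time Hypothesis (SETH), even for coarse approximations [AS23, HAP+26]. Softmax caches can be compressed when norms or similarities are bounded, to a size exponential in the bound [LAK26, CFI+26]. A different route is to replace the exponential by a function of polynomial growth [SSWZ23, KMZ24]. A higher degree gives sharper attention, so the question becomes how much the degree costs.

Let $Q_i,K_j,V_j$ be the rows of the $n\times d$ query, key and value matrices. For a function $f\ge0$ put
$$B=QK^T,\qquad Z_i=\sum_j f(B_{ij}),\qquad A_{ij}=f(B_{ij})/Z_i .$$
The output of the layer is $AV$. Under a *causal mask*, the terms with $j>i$ are replaced by zero. We ignore rows with $Z_i=0$.

For $f(x)=x^p$ with $p$ even, expanding into monomials gives $AV$ in $O(nd^{p+1})$ time. Sketching the monomials is faster [KMZ24], but its error depends on the norms of the queries and keys and can exceed $Z_i$. LevAttention [KBKW24] makes no assumption on the data. For $f(x)=|x|^p$ and $p\geq2$, it finds $O(d^{p/2}/\varepsilon)$ keys that contain every score $A_{ij}\ge\varepsilon$ of every possible query. Scanning this *universal set* locates the large scores in $O(d^{p/2+1}/\varepsilon)$ time per query.

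There are good reasons to expect $d^{p/2}$ to be the right answer. Universal sets can be this large, and any data structure that estimates the normalization terms needs $\tilde\Omega(d^{p/2})$ bits [LWW20]. We know of no earlier worst-case algorithm whose exponent of $d$ is below $p/2-O(1)$. Moreover, the large scores may carry almost none of the mass of a row, so they do not determine $AV$.

### 1.1 Our Contributions

Fix a real constant $p\ge2$. We say that $f:\mathbb R\to[0,\infty)$ has *growth $p$* if it is even, nondecreasing on $[0,\infty)$, and satisfies $f(\lambda x)\le\lambda^pf(x)$ for all $\lambda\ge1$. Examples are $|x|^r$ for $0<r\le p$, the Huber function, and the Tukey function $\min(x^2,\tau^2)$.

Throughout, $\omega\in[2,2.4]$ is any upper bound on the exponent of matrix multiplication. One may take $\omega=2.3714$ [ADV+25] or, by a recent preprint, $\omega=9/4$ [Ope26]. Put
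$$\alpha=(\sqrt\omega-1)^2,\qquad \beta=\frac{\omega-1}{2(\omega+1)} .$$

**Attention Faster than a Scan of the Universal Set.** Our main result is the following.

**Theorem 1.** *Let $f$ have growth $p$ and let $0<\varepsilon<1/2$. For arbitrary $Q,K,V$, with or without a causal mask, a randomized algorithm running in time $\tilde O(n\,d^{\alpha p+2}/\varepsilon^2)$ outputs the following with high probability:*

1. *a $(1\pm\varepsilon)$-approximation of every $Z_i$;*
2. *a list that contains every pair $(i,j)$ with $A_{ij}\ge\varepsilon$, and a $(1\pm\varepsilon)$-approximation of each listed score;*
3. *a matrix $O$ with $\|O_i-(AV)_i\|_2\le\varepsilon\max_j\|V_j\|_2$ for every $i$.*

**Long Contexts.** When $n$ is a large power of $d$, the exponent improves further.

**Theorem 2.** *Suppose there is no mask.*

1. *There is a constant $C(p)$ such that for $n\ge d^{C(p)}$ the time in Theorem 1 can be reduced to $\tilde O(n\,d^{\beta p+2}/\varepsilon^2)$.*
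2. *If $p\le4$, then for every $\eta>0$ there is a constant $C(\eta)$ such that for $n\ge d^{C(\eta)}$ the time can be reduced to $\tilde O(n\,d^{1+\eta}/\varepsilon^2)$.*

The table gives the amortized time per query for constant $\varepsilon$, without logarithmic factors.

| | $\omega=2.3714$ | $\omega=9/4$ |
|---|---|---|
| [KBKW24], large scores only | $d^{p/2+1}$ | $d^{p/2+1}$ |
| Theorem 1, every $n$ | $d^{0.292p+2}$ | $d^{p/4+2}$ |
| Theorem 2, long contexts | $d^{0.204p+2}$ | $d^{5p/26+2}$ |
| Theorem 2, long contexts, $p\le4$ | $d^{1+\eta}$ | $d^{1+\eta}$ |

The proof has three steps. Random exponential weights reduce the whole problem to finding dominant entries in submatrices of $B$. The universal set then reduces the number of keys to $N\le d^{p/2}$. Finally, raising the entries to a power $t\le p/2$ shrinks the average squared entry by a factor $N^{2t/p}$ relative to a dominant one. We can therefore add up about that many entries with random signs and still detect the dominant one. Fast matrix multiplication computes all these sums together.

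**Lower Bounds.** A *selection scheme* turns $K$ into an index and an array of slots, each slot holding one key. Keys may be reordered and repeated. Given a query, the scheme uses only the query and the index to choose the slots it reads. It may be randomized and use unlimited computation. A universal set is the special case with an empty index.

We call $c\ge0$ *achievable* if there is a constant $C$ such that, for every even $p$ and all $n,d$, a list containing all scores $A_{ij}\ge\varepsilon$ for $f(x)=x^p$ can be found with high probability in time $\tilde O(nd^{cp+C})\,\mathrm{poly}(1/\varepsilon)$. Theorem 1 shows that $\alpha$ is achievable.

**Theorem 3.**

1. *Fix $p\ge2$ and $C>0$. Let $f(x)=|x|^p$, let $d$ be large, and put $N=\lfloor d^{p/2}/\ln^{3p}d\rfloor$. Consider a selection scheme for $N$ keys with at most $N$ index bits and at most $d^C$ slots. Suppose that whenever a key has score above $1/2$, the scheme reads it with probability at least $2/3$. Then it reads $\Omega(N)$ slots in the worst case.*
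2. *If $c$ is achievable, then for every fixed correlation and every $\eta>0$, the light bulb problem can be solved in time $O(n^{1+2c+\eta})$.*
3. *Under randomized SETH, some $c>0$ is not achievable.*

The best exponent we know for the light bulb problem that holds for every fixed correlation is $2\omega/3$ [KKK18]. At $\omega=9/4$ it equals $3/2$, and any achievable $c<1/4$ would improve on it.

**Earlier Techniques.** Amplifying correlations by tensor powers and aggregating vectors before a matrix product is due to Valiant [Val15]. Karppa, Kaski and Kohonen [KKK18] compute the aggregates by a second matrix product; see also [Alm19]. Our balance of parameters for square instances is theirs. Those algorithms concern $\pm1$ vectors, with given thresholds separating a few outliers from the background. In attention, the vectors are arbitrary, each row has its own unknown scale, there is no gap, and one key may be large for every query.

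Our sketch is a two-sided CountSketch [CCF04] with bit testing [CM05], related to compressed matrix multiplication [Pag13]. Exponential weights and level sets come from the streaming literature [IW05, And17, JW18].

**Limitations.** The algorithms need the queries in a batch, as when a prompt is processed. They do not speed up token-by-token decoding, and they do not cover softmax. They rely on fast matrix multiplication, and we make no claim about practical speed.

**Notation.** We count operations on real numbers. Evaluating $f$, taking a power and drawing a random variable each take unit time. The notation $\tilde O$ hides constants depending on $p$ and $\eta$, and powers of $\log(nd)$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. Here $n$ is always the full context length, even in a subproblem. We assume $n\ge3$ and $d\ge2$.

We write $\mathrm{MM}(a,b,c)$ for the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix, and use two facts about it.

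* **(M1)** If $X\le d^p$, then $\mathrm{MM}(X,X,X)=O(X^{\omega+1/(10p)})=O(X^\omega d^{1/10})$.
* **(M2)** For every $\eta>0$ there is a $k$ such that $\mathrm{MM}(a,X,X)$ and $\mathrm{MM}(X,a,X)$ are $O(aX^{1+\eta})$ whenever $a\ge X^k$ [LR83].

## 2 Connection to Outlier Correlations

We begin with a problem in which the scale of each row is known. An instance of *Threshold Search* of size $s\le n$ consists of at most $s$ queries, at most $s$ keys, and a number $L\ge1$ with $L=\tilde O(1)$. It satisfies the promise
$$\sum_j|B_{ij}|^p\le L\quad\text{for every } i. \tag{1}$$
The task is to list the *large* entries, namely the pairs with $|B_{ij}|\ge1$. The promise is preserved when we delete queries or keys, or add zero vectors.

**Theorem 4.** *Threshold Search can be solved w.h.p. in time*

* *(a) $\tilde O(s\,d^{\alpha p+2})$;*
* *(b) $\tilde O(n\,d^{\beta p+2})$, if $n\ge d^{C(p)}$;*
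* *(c) $\tilde O(n\,d^{1+\eta})$, if $p=4$ and $n\ge d^{C(\eta)}$.*

The main step disposes of more than half of the keys. Let $\ell=2\lceil\log_2(n+1)\rceil$, so that a pair $(i,j)$ is a string of $\ell$ bits, and let $\Lambda=80\ell L$.

**Lemma 5.** *Consider an instance with $m$ queries and $N$ keys. Let $t$ be an integer with $0\le t\le p/2$, and put $G=N^{2t/p}$ and $h=d^{\lceil t/2\rceil}$. Let $a,b$ be integers with*
$$a\ge\Lambda m/G,\qquad b\ge\Lambda N/G,\qquad ab\ge\Lambda mN/G. \tag{2}$$
*Then w.h.p. we can find a set $H$ of fewer than $N/2$ keys, and all large entries outside the columns $H$, in time*
$$\tilde O\Big(d^{1/10}\big((m+N)h^{\omega-1}+(a+b)h^\omega\big)+\mathrm{MM}(a,d^t,b)+abd\Big). \tag{3}$$

*Proof.* Let $M_{ij}=B_{ij}^t=\langle Q_i^{\otimes t},K_j^{\otimes t}\rangle$, with $M_{ij}=1$ if $t=0$. Large entries have $|M_{ij}|\ge1$. By (1) and Hölder's inequality,
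$$\sum_jM_{ij}^2\le N^{1-2t/p}L^{2t/p}\le LN/G\quad\text{for every } i. \tag{4}$$

*The set $H$.* Let $c_j=\sum_iM_{ij}^2$. By (4), the average of the $c_j$ is at most $Lm/G$. For independent uniform signs $\sigma_i$, put $z_j=\sum_i\sigma_iM_{ij}$. Then $z_j^2$ has mean $c_j$ and variance at most $2c_j^2$. A median of means over $O(\log n)$ sign vectors therefore gives estimates $\hat c_j\in[c_j/2,2c_j]$ for all $j$, w.h.p.

Let $H=\{j:\hat c_j>4Lm/G\}$. Every $j\in H$ has $c_j>2Lm/G$, so $|H|<N/2$. Every $j\notin H$ has $c_j\le8Lm/G$.

*The sketch.* Choose uniformly random maps $\pi:[m]\to[a]$ and $\pi':[N]\to[b]$, and fresh signs $\sigma_i,\sigma'_j$, all independently. For $k\in[\ell]$, let $\chi_k(i,j)\in\{0,1\}$ be the $k$-th bit of $(i,j)$. Define $a\times b$ matrices $S^1,\dots,S^\ell$ by
$$S^k_{uv}=\sum_{i:\pi(i)=u}\ \sum_{j:\pi'(j)=v}\sigma_i\sigma'_j\,\chi_k(i,j)\,M_{ij}.$$
Each cell $(u,v)$ proposes the pair whose $k$-th bit is $1$ exactly when $|S^k_{uv}|\ge1/2$. If this is a valid pair, we compute its inner product and report it if it is large. These checks cost $\tilde O(abd)$.

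Fix a large entry $(i,j)$ with $j\notin H$, and write
$$S^k_{\pi(i)\pi'(j)}=\sigma_i\sigma'_j\chi_k(i,j)M_{ij}+\xi_k .$$
The products $\sigma_{i'}\sigma'_{j'}$ are orthonormal random variables. Another entry falls in the cell of $(i,j)$ with probability $1/b$ if it is in the same row, $1/a$ if it is in the same column, and $1/(ab)$ otherwise. By (2) and (4),
$$\mathbb E\,\xi_k^2\le\frac{LN}{Gb}+\frac{8Lm}{Ga}+\frac{LmN}{Gab}\le\frac{10L}{\Lambda}=\frac1{8\ell}.$$
By Chebyshev's inequality and a union bound, with probability at least $1/2$ we have $|\xi_k|<1/2$ for all $k$. The cell then proposes $(i,j)$. Thus $O(\log n)$ repetitions find all large entries outside $H$, w.h.p.

*Running time.* Each $\chi_k$ depends only on $i$ or only on $j$, so it can be applied by setting some signs to zero. Then $S^k_{uv}=\langle P_u,P'_v\rangle$, where
$$P_u=\sum_{\pi(i)=u}\sigma_iQ_i^{\otimes t},\qquad P'_v=\sum_{\pi'(j)=v}\sigma'_jK_j^{\otimes t}.$$
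Given these vectors, computing $S^k$ costs $\mathrm{MM}(a,d^t,b)$.

To compute $P_u$, view it as the matrix $\sum_i\sigma_ix_iy_i^T$, where $x_i=Q_i^{\otimes\lceil t/2\rceil}$ and $y_i=Q_i^{\otimes\lfloor t/2\rfloor}$ have at most $h$ coordinates. If $m_u$ queries are mapped to $u$, this takes $\lceil m_u/h\rceil$ products of $h\times h$ matrices. By (M1), all the $P_u$ together cost $O((m/h+a)h^\omega d^{1/10})$. This also covers writing down the $x_i$ and $y_i$. The $P'_v$ are computed in the same way.

To compute the $z_j$, form $Y=\sum_i\sigma_ix_iy_i^T$ over all queries, as above. Then $z_j=x_j'^TYy'_j$, where $x'_j,y'_j$ are the corresponding tensor powers of $K_j$. All the $z_j$ are obtained from $\lceil N/h\rceil$ further $h\times h$ products and $O(Nh)$ operations. Adding up these costs gives (3). ∎

*Proof of Theorem 4.* For (a) and (b), we first pass to the universal set of [KBKW24]. The $\ell_p$ Lewis weights $w_j$ of the keys satisfy $\sum_jw_j\le d$ and
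$$|\langle q,K_j\rangle|^p\le d^{p/2-1}w_j\sum_l|\langle q,K_l\rangle|^p\quad\text{for all } q;$$
see [KBKW24, Section 3]. Estimates $\hat w_j\in[w_j,2w_j]$ can be found with $\tilde O(1)$ leverage score computations [FLPS22], hence in time $\tilde O(sd^2)$. By (1), a key with a large entry has $d^{p/2-1}\hat w_j\ge1/L$. We keep the at most $2Ld^{p/2}$ keys that pass this test.

*(a)* Let $N_0$ be the largest power of two not exceeding $\min(s,d^{p/2})$. Padding with zeros, we split the instance into $O(Ls/N_0)$ instances with $N_0$ queries and $N_0$ keys each.

We solve a square instance with $N\le N_0$ queries and keys recursively. We apply Lemma 5, pad $H$ to $N/2$ keys, and recurse on the two halves of the queries. The recursion stops when $H$ is empty, and has depth $O(\log n)$. It therefore suffices to show that Lemma 5 can be run in time $\tilde O(Nd^{\alpha p+2})$.

Write $N=d^\nu$ with $0\le\nu\le p/2$, and choose
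$$\tau=\frac{\nu p}{p+\nu}\le\frac p3,\qquad t=\lfloor\tau\rfloor,\qquad a=b=\lceil\Lambda N^{1-t/p}\rceil .$$
Then (2) holds. Put $X=d^{\tau+1/2}$. Since $\nu(1-\tau/p)=\tau$ and $\nu/p\le1/2$, we have $N^{1-t/p}\le X$. Hence
$$a=\tilde O(X),\qquad N\le XN^{t/p}\le Xh,\qquad h\le d^{(\tau+1)/2},\qquad d^t\le X.$$
Up to $\tilde O(1)$ factors, the three terms of (3) are therefore at most
$$d^{1/10}Xh^\omega\le d^{(1+\omega/2)\tau+1.8},\qquad d^{1/10}X^\omega\le d^{\omega\tau+1.3},\qquad X^2d=d^{2\tau+2}.$$
Since $\omega\ge2$, each is at most $d^{\omega\tau+2}=Nd^{\omega\tau-\nu+2}$. With $y=1+\nu/p$, the AM–GM inequality gives
$$\frac{\omega\tau-\nu}{p}=\omega+1-\frac\omega y-y\le\omega+1-2\sqrt\omega=\alpha .$$

*(b)* Pad to $m=n$ queries, and split the keys into $O(L)$ groups of at most $d^{p/2}$ keys. For each group, apply Lemma 5 repeatedly, each time replacing the keys by $H$. There are $O(\log n)$ rounds.

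In a round with $N=d^\nu$ keys, take $a=\lceil\Lambda n/G\rceil$ and $b=\lceil\Lambda N\rceil$, with $t$ chosen below. Then (2) holds. Suppose $C(p)$ is large enough. Then the terms of (3) involving $Nh^{\omega-1}$ and $bh^\omega$ are $\tilde O(n)$. Also (M2), with $\eta=1/p$ and $X=\max(N,d^t)\le d^{p/2}$, gives $\mathrm{MM}(a,d^t,b)=\tilde O(aX\sqrt d)$. So the cost of the round per query is
$$\tilde O\Big(d^{1/10}h^{\omega-1}+\frac{d^{1/10}h^\omega}{G}+\frac{d^{t+1/2}}{G}+\frac{dN}{G}\Big). \tag{5}$$

If $\nu\ge p/4$, take $t=\lfloor p/(\omega+1)\rfloor$. Then $h^{\omega-1}\le d^{\beta p+0.7}$ and $G\ge d^{t/2}\ge h/\sqrt d$. It follows that
$$\frac{h^\omega}{G}\le d^{\beta p+1.2},\qquad \frac{d^t}{G}\le h\le d^{\beta p+0.7},\qquad \frac NG\le d^{p/2-t}\le d^{\beta p+1}.$$

If $\nu<p/4$, take $t=\lfloor\nu\rfloor$. We have $p/8\le(\omega-1)p/8\le\beta p$. Hence $h^{\omega-1}\le d^{\beta p+0.7}$, and
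$$\frac{d^t}{G}\le\frac NG\le d^{\nu(1-2\nu/p)+1/2}\le d^{p/8+1/2}.$$
The function $\nu(\omega/2-2\nu/p)$ is increasing on $[0,p/4]$, so
$$\frac{h^\omega}G\le d^{\omega/2+t(\omega/2-2\nu/p)}\le d^{1.2+\nu(\omega/2-2\nu/p)}\le d^{1.2+(\omega-1)p/8}.$$
In both cases (5) is $\tilde O(d^{\beta p+2})$.

*(c)* Take $t=2$ and hash only the keys, into $b=\lceil8\ell L\rceil$ buckets. For each bucket $v$ and each bit position $k$ of the key index, form the $d\times d$ matrix $Y^{k,v}=\sum_j\sigma'_jK_j^TK_j$. The sum is over the keys in bucket $v$ whose $k$-th bit is $1$. Let
$$S^k_{iv}=Q_iY^{k,v}Q_i^T=\sum_j\sigma'_jB_{ij}^2,$$
summed over the same keys. By (M2), all these numbers can be computed in time $\tilde O(nd^{1+\eta})$.

By (1) with $p=4$, the contribution of the other keys to the cell of a large entry has second moment at most $L/b\le1/(8\ell)$. We decode and repeat as in Lemma 5. There are $\tilde O(n)$ proposals, and each is checked in $O(d)$ time. ∎

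From now on, $T(s)$ denotes whichever bound of Theorem 4 is being used.

## 3 Unknown Normalization Terms for $f(x)=|x|^p$

To enforce (1) we need the $\ell_p$ norm of each row of $B$. Evaluating an $\ell_p$ subspace embedding would again cost $d^{p/2}$ per row. We instead obtain these norms from Threshold Search itself, using standard properties of exponential random variables [And17, JW18].

**Lemma 6.** *Let $x_1,\dots,x_n\ge0$ have sum $Z>0$. Let $E_1,\dots,E_n$ be independent standard exponentials, and put $Y_j=x_j/E_j$ and $Y^*=\max_jY_j$.*

1. *The maximum is attained at $j$ with probability $x_j/Z$.*
2. *$Z/Y^*$ is a standard exponential.*
3. *W.h.p., $\sum_jY_j\le L_0Y^*$, where $L_0=O(\log^2n)$.*

*Proof.* For $x_j>0$, the variables $1/Y_j$ are independent exponentials with rates $x_j$. This gives the first two claims.

Put $\theta=Z/(c\ln n)$. With probability $1-n^{-c}$ we have $Y^*\ge\theta$, and then
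$$\sum_jY_j/Y^*\le W:=\sum_j\min(1,Y_j/\theta).$$
Let $u_j=x_j/\theta$, so that $\sum_ju_j=c\ln n$. For $u>0$,
$$\mathbb E\min(1,u/E_j)\le u+u\int_u^\infty\frac{e^{-x}}x\,dx\le u\big(2+\max(0,\ln(1/u))\big).$$
The indices with $u_j\ge1/n$ thus contribute $O(\log^2n)$ to $\mathbb EW$, and the others contribute $O(\log n)$. As $W$ is a sum of independent variables in $[0,1]$, a Chernoff bound gives $W=O(\log^2n)$ w.h.p. ∎

Call $(i,j)$ a *majority entry* if $|B_{ij}|^p\ge\frac12\|B_i\|_p^p>0$.

**Lemma 7.** *Given at most $s$ arbitrary queries and keys, we can compute in time $\tilde O(T(s))$ a list of at most $8$ entries per row that w.h.p. contains all majority entries.*

*Proof.* Replace each $K_j$ by $E_j^{-1/p}K_j$, and let $\tilde B$ be the resulting matrix of inner products. By Lemma 6, w.h.p. every row satisfies $\|\tilde B_i\|_p^p\le L_0\|\tilde B_i\|_\infty^p$. We first find all the numbers $\|\tilde B_i\|_\infty$.

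Compute $\theta_i=\|\tilde B_i\|_2$ from the $d\times d$ Gram matrix of the scaled keys. This takes $O(sd^2)$ time, or $O(nd^{1+\eta})$ by (M2) in case (c). Discard the rows with $\theta_i=0$ and call the others active. We maintain $\|\tilde B_i\|_\infty\le2\theta_i$ for every active row.

In each round, run Threshold Search on the active queries $Q_i/\theta_i$ and the scaled keys. The promise (1) holds with $L=2^pL_0$. If an entry of row $i$ is reported, then the reported entry of largest magnitude gives $\|\tilde B_i\|_\infty$, and the row becomes inactive. Otherwise $\|\tilde B_i\|_\infty<\theta_i$, and we halve $\theta_i$. Since $\|\tilde B_i\|_\infty\ge\|\tilde B_i\|_2/\sqrt n$, no row is active after $O(\log n)$ rounds.

By Lemma 6, $\|\tilde B_i\|_\infty^{-p}$ is exponential with mean $\|B_i\|_p^{-p}$. Averaging $O(\log n)$ independent copies and inverting gives, w.h.p., numbers $R_i$ with
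$$\tfrac12\|B_i\|_p^p\le R_i\le2\|B_i\|_p^p .$$
Finally, run Threshold Search on the queries $(4/R_i)^{1/p}Q_i$ and the original keys. The promise holds with $L=8$, and every majority entry is large. ∎

## 4 Attention Outputs Using a General $f$

Draw independent standard exponentials $E_1,\dots,E_n$. The *winner* of row $i$ is the index $j$ maximizing $f(B_{ij})/E_j$, subject to $j\le i$ under a causal mask. By Lemma 6, the winner is an exact sample from row $i$ of $A$. For a general $f$, the weight $1/E_j$ cannot be absorbed into the key, so we group together keys with similar weights.

**Theorem 8.** *Let $f$ have growth $p$. W.h.p. the winners of all rows can be found in time $\tilde O(T(n))$ without a mask, and in time $\tilde O(nd^{\alpha p+2})$ with a causal mask.*

*Proof.* Suppose first that there is no mask. Divide the keys into classes according to $\lfloor\log_2E_j\rfloor$. W.h.p. there are $O(\log n)$ nonempty classes. We collect candidates as follows.

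* If a class has at most $2L_0$ keys, all of them are candidates for every row.
* Otherwise, assign the keys of the class independently and uniformly to $\lceil4L_0\rceil$ parts. Apply Lemma 7 to each part together with all the queries, and make the listed entries candidates. Repeat this $O(\log n)$ times.

Each row has $\tilde O(1)$ candidates, and we return the one maximizing $f(B_{ij})/E_j$. The total time is $\tilde O(T(n))$. It remains to show that the winners are candidates.

Condition on exponentials for which Lemma 6(3) holds in every row, with $x_j=f(B_{ij})$. Fix a row $i$, let $j^*$ be its winner, and let $\mathcal C$ be the class of $j^*$. Since $E_j\le2E_{j^*}$ for $j\in\mathcal C$,
$$\sum_{j\in\mathcal C}f(B_{ij})\le2E_{j^*}\sum_j\frac{f(B_{ij})}{E_j}\le2L_0\,f(B_{ij^*}). \tag{6}$$
Note that $f(B_{ij^*})>0$. If $B_{ij^*}=0$, then every term on the left is at least $f(B_{ij^*})$. Hence $|\mathcal C|\le2L_0$, and $j^*$ is a candidate.

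We may therefore assume $B_{ij^*}\ne0$ and $|\mathcal C|>2L_0$. Monotonicity and the growth condition give
$$\frac{f(B_{ij})}{f(B_{ij^*})}\ge\rho_j:=\min\Big(1,\Big|\frac{B_{ij}}{B_{ij^*}}\Big|^p\Big).$$
By (6), $\sum_{j\in\mathcal C}\rho_j\le2L_0$. So the sum of $\rho_j$ over the other keys in the part of $j^*$ has expectation at most $1/2$. With probability at least $1/2$ this sum is less than $1$. In that case none of its terms is truncated by the minimum, and $(i,j^*)$ is a majority entry for its part. The repetitions therefore make $j^*$ a candidate w.h.p.

With a causal mask, the pairs with $j<i$ are partitioned into rectangles $I\times J$, where $J$ and $I$ are the left and right halves of a dyadic interval, intersected with $[n]$. The sizes of the nonempty rectangles, as instances, sum to $O(n\log n)$. We collect candidates in each rectangle as above, using the same exponentials throughout, and add the diagonal pairs.

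If the winner of row $i\in I$ lies in $J$, then every key of $J$ is visible to row $i$. So (6) holds for $\mathcal C\cap J$, and the same argument applies. By Theorem 4(a), the total time is $\tilde O(nd^{\alpha p+2})$. ∎

*Proof of Theorems 1 and 2.* We may assume $\varepsilon\ge1/n$, since otherwise exact computation is fast enough. Apply Theorem 8 to $r=O(\varepsilon^{-2}\log n)$ independent draws of the exponentials. For row $i$, let $j_1,\dots,j_r$ be the winners and $Y^*_1,\dots,Y^*_r$ the winning values.

The numbers $Z_i/Y_k^*$ are independent standard exponentials. By Bernstein's inequality, $\hat Z_i=r/\sum_k(1/Y_k^*)$ lies within a factor $1\pm\varepsilon/2$ of $Z_i$ w.h.p.

The winners are independent samples from row $i$ of $A$. A key with $A_{ij}\ge\varepsilon$ is missed with probability at most $(1-\varepsilon)^r$. We list all sampled pairs, with the estimates $f(B_{ij})/\hat Z_i$.

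Finally, put $O_i=\frac1r\sum_kV_{j_k}$ and $v=\max_j\|V_j\|_2$. Then $\mathbb EO_i=(AV)_i$ and $\mathbb E\|O_i-(AV)_i\|_2\le v/\sqrt r$. Changing one sample changes this norm by at most $2v/r$. McDiarmid's inequality gives $\|O_i-(AV)_i\|_2\le\varepsilon v$ w.h.p.

A union bound over the rows completes the proof of correctness. The three running times come from the three parts of Theorem 4. For the last one, note that growth $p\le4$ implies growth $4$. ∎

**Remark.** If only a list containing the positions of the scores $A_{ij}\ge\varepsilon$ is needed, then $r=O(\varepsilon^{-1}\log n)$ draws suffice. The dependence on $\varepsilon$ is then the same as in [KBKW24].

## 5 Planted Models and Lower Bounds

We prove the three parts of Theorem 3 in turn.

### 5.1 Selection schemes

The argument adapts the hypercontractive lower bounds for hashing [AR16, ALRW17]. Let the $N$ keys be independent standard Gaussian vectors, and let $j$ be uniform in $[N]$. Put
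$$\gamma=1/\ln^2d,\qquad q=\gamma K_j+\sqrt{1-\gamma^2}\,z,$$
where $z$ is an independent standard Gaussian vector.

With probability $1-o(1)$ we have $\langle q,K_j\rangle\ge\gamma d/2$. By Markov's inequality, with probability $1-o(1)$ we also have
$$\sum_{l\ne j}|\langle q,K_l\rangle|^p\le Nd^{p/2}\ln d=o\big((\gamma d)^p\big).$$
On these events, key $j$ has score above $1/2$. We can therefore fix the coins of the scheme so that it reads key $j$ with probability at least $2/3-o(1)$. Suppose it never reads more than $R$ slots.

Fix a value of the index. Let $\Omega_l$ be the set of queries for which slot $l$ is read, and let $\mu_l$ be its Gaussian measure. Then $\sum_l\mu_l\le R$. Put $\varphi_l(x)=\Pr_z[\gamma x+\sqrt{1-\gamma^2}\,z\in\Omega_l]$ and $r=\ln^3d$. Nelson's hypercontractive inequality [Nel73] gives, in the Gaussian $L_r$ norm,
$$\|\varphi_l\|_r\le\|\mathbf 1_{\Omega_l}\|_{1+\gamma^2(r-1)}\le\mu_l^{1-1/\ln d}\le e^C(\mu_l+d^{-C}).$$

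Call $x$ *exceptional* if $\varphi_l(x)>e^{C+1}(\mu_l+d^{-C})$ for some slot $l$. By Markov's inequality, each key is exceptional with probability at most $d^Ce^{-r}$. So at least $N/2$ keys are exceptional with probability at most $2^N(d^Ce^{-r})^{N/2}$. This remains $o(1)$ after a union bound over the at most $2^{N+1}$ index values.

Now fix keys for which fewer than $N/2$ are exceptional under the index that the scheme builds. Each slot holds only one key. Hence the probability over $j$ and $z$ that key $j$ is read is at most
$$\frac12+\frac1N\sum_le^{C+1}(\mu_l+d^{-C})\le\frac12+\frac{e^{C+1}(R+1)}N .$$
Comparing with $2/3-o(1)$ gives $R=\Omega(N)$. ∎

### 5.2 The light bulb problem

In this problem [Val88] we receive two lists of $n$ uniformly random $\pm1$ vectors. They are independent, except for one pair, with one vector in each list, whose coordinates have a fixed correlation $\gamma>0$. The algorithm may request as many coordinates as it needs, and must find that pair. The version with a single list reduces to this one by splitting the list at random.

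Take $d=\lceil n^{2/p}\log^2n\rceil$ coordinates, and use the two lists as $Q$ and $K$. W.h.p. the planted inner product is at least $\gamma d/2$, and all others are $O(\sqrt{d\log n})$ in magnitude. The ratio of their $p$-th powers is $\Omega(n\log^{p/2}n)$, so the planted pair has score above $1/2$.

We run the assumed algorithm with $\varepsilon=1/2$ and return the listed pair with the largest inner product. This takes time
$$\tilde O(nd^{cp+C+1})=\tilde O\big(n^{1+2c+2(C+1)/p}\big).$$
Taking $p$ large proves the claim. ∎

### 5.3 Hardness under SETH

Rubinstein [Rub18] proved that, under SETH, for every $\delta>0$ there is a $\xi>0$ with the following property. Given two sets of $n$ points in $\{0,1\}^{O(\log n)}$, approximating the smallest Hamming distance between the two sets within a factor $1+\xi$ requires time $\Omega(n^{2-\delta})$. His reduction applies to randomized algorithms under randomized SETH. Fix $\xi$ for $\delta=1/2$.

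Distance zero can be detected by sorting. Otherwise we try each of the $O(\log n)$ possible values $R\ge1$ of the smallest distance. Put
$$\lambda=\frac{2\ln n}{p\xi R},\qquad \zeta=e^{-\lambda(1+\xi)R}=n^{-2(1+\xi)/(p\xi)},\qquad d=\lceil\zeta^{-2}\log^2n\rceil .$$
Map each point to $d$ independent random $\pm1$ parities, scaled by $d^{-1/2}$. Each parity includes each coordinate independently with probability $(1-e^{-\lambda})/2$. Two points at distance $\Delta$ then have expected inner product $e^{-\lambda\Delta}$. By Hoeffding's inequality, w.h.p. all inner products are within $\zeta$ of their expectations. Use the images of the two sets as $Q$ and $K$.

Suppose $R$ is correct, and consider the row containing a closest pair. That pair has inner product at least $(n^{2/p}-1)\zeta$. Every pair at distance above $(1+\xi)R$ has inner product at most $2\zeta$ in magnitude. These far pairs therefore carry $O(1/n)$ of the attention in the row.

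Now scale each key by $E_j^{-1/p}$. By Lemma 6, with probability $1-o(1)$ the winner of this row is at distance at most $(1+\xi)R$ and has score at least $1/L_0$ in the scaled instance. We run the assumed algorithm with $\varepsilon=1/L_0$, and return the closest pair listed over all values of $R$. The total time is
$$\tilde O(nd^{cp+C})=\tilde O\big(n^{1+4(1+\xi)(c+C/p)/\xi}\big).$$
If $c<\xi/(8(1+\xi))$ and $p$ is large, the exponent is below $3/2$, which contradicts Rubinstein's theorem. ∎

**Remark.** The instances in Sections 5.2 and 5.3 have $n\le d^{p/2}$, so they do not conflict with Theorem 2. We do not know whether time $n\,d^{o(p)}$ is possible when $n$ is a sufficiently large power of $d$.

## References

* [ADV+25] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.
* [Alm19] J. Alman. An illuminating algorithm for the light bulb problem. SOSA 2019.
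* [ALRW17] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
* [And17] A. Andoni. High frequency moments via max-stability. ICASSP 2017.
* [AR16] A. Andoni, I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG 2016.
* [AS23] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
* [CCF04] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. Theoretical Computer Science, 2004.
* [CFI+26] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Attention under bounded key-query similarity: space complexity and transformer anisotropy. arXiv:2610.35020.
* [CM05] G. Cormode, S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. ACM Transactions on Database Systems, 2005.
* [FLPS22] M. Fazel, Y. T. Lee, S. Padmanabhan, A. Sidford. Computing Lewis weights to high precision. SODA 2022.
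* [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
* [IW05] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
* [JW18] R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. FOCS 2018.
* [KBKW24] R. Kannan, C. Bhattacharyya, P. Kacham, D. Woodruff. LevAttention: time, space, and streaming efficient algorithm for heavy attentions. arXiv:2410.05462.
* [KKK18] M. Karppa, P. Kaski, J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. ACM Transactions on Algorithms, 2018.
* [KMZ24] P. Kacham, V. Mirrokni, P. Zhong. PolySketchFormer: fast transformers via sketching polynomial kernels. ICML 2024.
* [LAK26] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.
* [LR83] G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. Theoretical Computer Science, 1983.
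* [LWW20] Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. SODA 2020.
* [Nel73] E. Nelson. The free Markoff field. Journal of Functional Analysis, 1973.
* [Ope26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
* [Pag13] R. Pagh. Compressed matrix multiplication. ACM Transactions on Computation Theory, 2013.
* [Rub18] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.
* [SSWZ23] T. Sarlós, X. Song, D. Woodruff, Q. Zhang. Hardness of low rank approximation of entrywise transformed matrix products. NeurIPS 2023.
* [Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. Journal of the ACM, 2015.
* [Val88] L. Valiant. Functionality in neural nets. COLT 1988.
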